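# Penalty thresholds for the smoothing augmented Lagrangian method at nondegenerate ties of simple bilevel programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing augmented Lagrangian method of Xu and Ye finds KKT points of a bilevel program with a nonconvex lower level, provided that its penalty parameters stay bounded. We ask when they do. Let $\sigma$ be the growth factor of the smoothing parameter, $\gamma$ the required reduction factor of the residual, and $m$ the dimension of the lower level. We consider runs converging to a nondegenerate KKT point at which the lower level has several nondegenerate interior solutions. The multipliers are assumed to lie inside the safeguard box and, if $m\ge2$, a curvature constant is assumed to be nonzero. If $\gamma\sigma\le1$, the penalty parameters diverge, even for partially calm problems. If $\gamma\sigma^{\min\{1,m/2\}}>1$, they are bounded, provided that each iterate is the point at which the subproblem tolerance was tested. The original inner loop, which takes one further step, is covered when $m=1$ and the penalty growth factor is at most $\sigma$. For $m=1$ the exponent $1/2$ is sharp: strictly between the two thresholds, both behaviours occur on Mirrlees' example.

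**Key Words.** Bilevel program, augmented Lagrangian method, penalty parameter, integral entropy function, partial calmness, Laplace's method.

**2020 Mathematics Subject Classification.** 65K10, 90C26, 90C31.

## 1 Introduction.

We study the simple bilevel program

$$
\text{(SBP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\ i=m+1,\dots,l,\quad x\in X,\quad y\in S(x),
$$

where $S(x)$ is the set of minimizers of $f(x,\cdot)$ over $Y$. The set $X\subseteq\mathbb R^n$ is closed and convex, $Y\subseteq\mathbb R^m$ is compact and convex with nonempty interior, and all functions are $C^4$. No convexity of $f$ is assumed.

Mirrlees [14] showed that a solution of (SBP) can be lost if $y\in S(x)$ is replaced by its first order condition. In his example the cause is a *tie*: at the optimal $x$ the follower has two best responses. Ye and Zhu [19] therefore kept the value function $V(x):=\min_{y\in Y}f(x,y)$ alongside the first order condition. When lower level solutions are interior, their combined program is

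$$
\text{(CP)}\qquad
\begin{array}{ll}
\min & F(x,y)\\
\text{s.t.} & f(x,y)-V(x)\le0,\quad \nabla_yf(x,y)=0,\\
& g_i(x,y)\le0,\ i=m+1,\dots,l,\quad (x,y)\in\Omega:=X\times Y.
\end{array}
$$

Xu and Ye [15] solve (CP) by an augmented Lagrangian method. Following Lin, Xu and Ye [12], they replace $V$ by the integral entropy function

$$
\gamma_\rho(x):=-\rho^{-1}\ln\int_Y\exp[-\rho f(x,y)]\,dy .
$$

Each iteration multiplies $\rho$ by $\sigma$. The penalty parameter $c_k$ is multiplied by $\sigma'$ unless the residual has decreased by the factor $\gamma$.

The convergence theorem for (CP) in [15] assumes that $\{c_k\}$ is bounded. The constraint qualification that would imply this never holds for (CP). It is argued in [15, Section 3] that boundedness is nevertheless likely, because (CP) is likely to be partially calm in the sense of [18, 19]. Ke, Yao, Ye and Zhang [11] later proved that partial calmness is generic when $n=1$. To our knowledge, the step from partial calmness to bounded penalty parameters has not been examined.

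The available theory does not settle this step. The classical results on bounded penalty parameters [2, 5, 6, 7] concern fixed smooth constraints. So does the application in [13] to a first order reformulation of a bilevel program. For related smoothing methods, Xu, Ye and Zhang [16, 17] use a weak Mangasarian–Fromovitz condition, which is formulated in terms of the iteration sequence itself. The smoothing framework of Alcantara and Takeda [1] assumes bounded multipliers or a constraint qualification. Recent work bounds the *multipliers* under error bound conditions [3, 10], or allows unbounded multipliers when the lower level is convex [4]. In our setting the multipliers stay bounded while the penalty parameters may diverge.

We show that at a nondegenerate tie the answer depends on the parameters of the algorithm and on the dimension $m$. For runs converging to a point that satisfies Assumptions 2.1 and 2.2, the sequence $\{c_k\}$ behaves as follows.

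| | $\gamma\le\sigma^{-1}$ | $\sigma^{-1}<\gamma<\sigma^{-1/2}$ | $\gamma>\sigma^{-1/2}$ |
|---|---|---|---|
| $m=1$ | unbounded | both occur (for $\sigma'=\sigma$) | bounded |
| $m\ge2$ | unbounded | bounded | bounded |

The entries "unbounded" and "both occur" hold for the algorithm of [15] with zero feasibility tolerance. In particular, partial calmness does not imply bounded penalty parameters.

The entries "bounded" hold for any subproblem solver that returns the point at which the tolerance was tested. The inner loop of [15] returns the next gradient iterate instead. For that loop we prove them when $m=1$ and $\sigma'\le\sigma$, as in all the experiments of [15]. For $m\ge2$ we cover that loop under an a priori growth bound, or for suitable initial data. We also give a change in the penalty test that removes the thresholds.

The two exponents come from two effects. First, $\gamma_\rho$ exceeds $V$ by about $\frac m2\rho^{-1}\ln\rho$, so the smoothed constraint moves at every iteration. Second, where this constraint and the first order condition hold with equality, the Gibbs measure gives a weight of order $\rho^{-m/2}$ to the response selected by the leader. This weight enters the multiplier, and it dominates the first effect exactly when $m=1$.

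Section 2 reduces the algorithm to a recursion for its residuals. Section 3 derives the thresholds, Section 4 studies the influence of the initial data, and Section 5 contains examples.

We write $z=(x,y)$. The Euclidean norm is $\|\cdot\|$, the maximum norm is $|\cdot|$, and $P_D$ is the projection onto a closed convex set $D$. The letter $C$ denotes positive constants that may change from line to line.

## 2 The smoothing augmented Lagrangian algorithm near a tie

Put $g_0:=f-\gamma_\rho$, which depends on $\rho$, and $g_i:=\partial f/\partial y_i$ for $i=1,\dots,m$. We call $0,m+1,\dots,l$ the inequality indices. Given $\rho,c>0$ and $\bar\lambda\in\mathbb R^{l+1}$, let $\Lambda_i(z):=\bar\lambda_i+cg_i(z)$ for $1\le i\le m$, and let $\Lambda_i(z):=\max\{0,\bar\lambda_i+cg_i(z)\}$ for the inequality indices. The augmented Lagrangian and its gradient are

$$
G(z):=F(z)+\frac{\|\Lambda(z)\|^2-\|\bar\lambda\|^2}{2c},\qquad \nabla G=\nabla F+\sum_{i=0}^l\Lambda_i\nabla g_i .
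$$

For $\lambda_{\min}<0<\lambda_{\max}$, the safeguard box is $\mathcal B:=[0,\lambda_{\max}]\times[\lambda_{\min},\lambda_{\max}]^m\times[0,\lambda_{\max}]^{l-m}$.

**Algorithm 2.1** *Fix $\gamma\in(0,1)$ and $\sigma,\sigma',\eta>1$. Take $z^{-1}\in\Omega$, $\rho_0,c_0>0$ and $\bar\lambda^0\in\mathcal B$. For $k=0,1,\dots$, let $G_k$ and $\Lambda^k$ correspond to $(\rho_k,c_k,\bar\lambda^k)$, and do the following.*

1. *Find $\hat z^k\in\Omega$ and $\alpha_k\in(0,1]$ such that $\tilde z^k:=P_\Omega[\hat z^k-\alpha_k\nabla G_k(\hat z^k)]$ satisfies*
$$
\|\tilde z^k-\hat z^k\|\le\alpha_k\eta/\rho_k. \tag{2.1}
$$
*Under Rule A, set $z^k:=\hat z^k$. Under Rule B, require also $G_k(\tilde z^k)\le G_k(\hat z^k)$ and set $z^k:=\tilde z^k$.*

2. *Set $\lambda^k:=\Lambda^k(z^k)$, $\bar\lambda^{k+1}:=P_{\mathcal B}[\lambda^k]$ and $\rho_{k+1}:=\sigma\rho_k$.*

3. *With $\rho=\rho_k$, let $R_k$ be the largest of the numbers $|g_i(z^k)|$, $1\le i\le m$, and $|\min\{\lambda^k_i,-g_i(z^k)\}|$, $i$ an inequality index. If $k=0$ or*
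$$
R_k\le\gamma R_{k-1}, \tag{2.2}
$$
*set $c_{k+1}:=c_k$. Otherwise set $c_{k+1}:=\sigma'c_k$.*

A *run* is an infinite sequence generated with one fixed rule. Algorithm 3.1 of [15] with $\epsilon=0$ is an instance of Rule B, with $\hat z^k$ computed by the projected gradient method from $z^{k-1}$. For $\epsilon>0$, that algorithm skips the test (2.2) when $R_k\le\epsilon$. Then boundedness of $\{c_k\}$ gives only $\limsup R_k\le\epsilon$, so $\epsilon=0$ is the case relevant to exact KKT points.

Let $z^*=(x^*,y^*)$ be feasible for (CP), with $x^*\in\operatorname{int}X$. We call $z^*$ a *tie* if

$$
S(x^*)=\{y^{(0)},\dots,y^{(p)}\}\subset\operatorname{int}Y,\qquad y^{(0)}=y^*,\qquad p\ge1,
$$

and every $\nabla^2_{yy}f(x^*,y^{(j)})$ is positive definite. Choose disjoint closed balls $B_j\subset Y$ centred at the $y^{(j)}$, on which $f(x,\cdot)$ is uniformly strongly convex for $x$ near $x^*$. Let $y_j(x)$ be the minimizer and $v_j(x)$ the minimum of $f(x,\cdot)$ on $B_j$, and put $h_j(z):=f(z)-v_j(x)$. Near $z^*$ these functions are smooth, $f-V=\max_jh_j$, and

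$$
0\le h_0\le C\|\nabla_yf\|^2,\qquad \|\nabla h_0\|\le C\|\nabla_yf\|. \tag{2.3}
$$

Hence (CP) coincides near $z^*$ with the smooth problem

$$
\text{(RP)}\qquad\min\ F\quad\text{s.t.}\quad h_j\le0\ (1\le j\le p),\quad g_i=0\ (1\le i\le m),\quad g_i\le0\ (i>m).
$$

Reductions of this kind go back to [14]; see also [9]. Let $I:=\{i\ge1:g_i(z^*)=0\}$ and $J:=\{0\}\cup I$.

**Assumption 2.1** *The point $z^*$ is a tie and a KKT point of* (RP), *with multipliers $\nu_j^*$ for $h_j$ and $\lambda_i^*$ for $g_i$. Moreover:*

(a) *The gradients $\nabla h_j(z^*)$, $1\le j\le p$, and $\nabla g_i(z^*)$, $i\in I$, are linearly independent.*

(b) *The multipliers of all active inequalities are positive.*

(c) *The Hessian of the Lagrangian of* (RP) *is nonsingular on the orthogonal complement of the gradients in* (a).

(d) *With $\lambda_0^*:=\sum_{j=1}^p\nu_j^*$, we have $\lambda_{\min}<\lambda_i^*<\lambda_{\max}$ for $i\in J$.*

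Assumption 2.1 is in force throughout Sections 2–4. It does not make (CP) regular: since $\nabla h_0(z^*)=0$, every $\lambda_0\ge\lambda_0^*$ is a multiplier for the constraint $f-V\le0$.

It does imply partial calmness when $z^*$ is a local solution. Indeed, on the set defined by the other constraints, $f-V=\max\{0,h_1,\dots,h_p\}$ near $z^*$. By (a), this quantity bounds the distance to the feasible set up to a constant factor. So $z^*$ locally minimizes $F+\mu(f-V)$ on that set for large $\mu$.

By (a) and (c), the $C^2$ map

$$
\Phi(z,\nu,\lambda_I):=\Big(\nabla F+\sum_{j=1}^p\nu_j\nabla h_j+\sum_{i\in I}\lambda_i\nabla g_i,\ (h_j)_{j=1}^p,\ (g_i)_{i\in I}\Big)
$$

is a diffeomorphism near $(z^*,\nu^*,\lambda_I^*)$. For small $s$, define

$$
(z(s),\nu(s),\lambda_I(s)):=\Phi^{-1}(0,(s,\dots,s),0),\qquad \lambda_0(s):=\sum_j\nu_j(s),
$$

and put

$$
d:=-\lambda_J'(0),\qquad\kappa:=d_0=\frac{d^2}{ds^2}F(z(s))\Big|_{s=0}.
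$$

**Assumption 2.2** *Either $m=1$ or $\kappa\ne0$.*

This excludes a single value of a curvature: adding $\frac\beta2h_1^2$ to $F$ adds $\beta$ to $\kappa$ and preserves Assumption 2.1. We invoke Assumption 2.2 only where it is stated.

The first lemma is a standard application of Laplace's method; compare [8]. Put

$$
\tau:=\frac{m\ln\rho}{2\rho},\qquad \pi_j(x,\rho):=\int_{B_j}\exp[\rho(\gamma_\rho(x)-f(x,\xi))]\,d\xi .
$$

**Lemma 2.1** *There are functions $A_j(x,\rho)$, with positive limits $A_j^*$ as $(x,\rho)\to(x^*,\infty)$, such that*

$$
\pi_j=A_j\exp[\rho(h_j(z)-g_0(z)-\tau)],\qquad j=0,\dots,p. \tag{2.4}
$$

*Uniformly for $z$ near $z^*$ and large $\rho$,*

$$
\sum_{j=0}^p\pi_j=1+O(1/\rho),\qquad\nabla g_0=\sum_{j=0}^p\pi_j\nabla h_j+O(1/\rho), \tag{2.5}
$$

*and the eigenvalues of $\nabla^2g_0$ are bounded below.*

**Proof.** Identity (2.4) holds with $A_j:=\rho^{m/2}\int_{B_j}\exp[-\rho(f(x,\xi)-v_j(x))]d\xi$. Substitute $\xi=y_j(x)+u/\sqrt\rho$. By dominated convergence, $A_j$ tends to a Gaussian integral.

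The probability density $\exp[\rho(\gamma_\rho-f)]$ has exponentially small mass outside the balls. Let $\mathbb E$ be its expectation and $\mathbb E_j$ the conditional expectation on $B_j$. The same substitution gives $\mathbb E_j\|\xi-y_j(x)\|^2=O(1/\rho)$. By the divergence theorem, $\mathbb E_j\nabla_yf(x,\xi)$ is exponentially small. Expanding $\nabla_yf$ at $y_j(x)$ therefore yields $\mathbb E_j[\xi-y_j(x)]=O(1/\rho)$. Expanding $\nabla_xf$ then yields $\mathbb E_j\nabla_xf=\nabla v_j+O(1/\rho)$. Since $\nabla\gamma_\rho=\mathbb E\nabla_xf$, we obtain (2.5).

The last assertion follows from $\nabla^2\gamma_\rho=\mathbb E\nabla_{xx}^2f-\rho\operatorname{Cov}(\nabla_xf)$. ■

We next examine one iteration and drop the index $k$. Let $N:=1$ under Rule A and $N:=1+\sqrt c$ under Rule B. Put

$$
\hat\lambda:=\Lambda(\hat z),\qquad r:=(g_i(z))_{i\in J},\qquad t:=-\rho r_0,\qquad\omega:=\hat\lambda_0\,\pi_0(\hat x,\rho).
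$$

Thus $\omega$ is the part of the multiplier carried by the response $y^*$ itself. Let $\mathbf e\in\mathbb R^J$ be the unit vector of index $0$. An iteration is *$\delta$-local* if $\|\hat z-z^*\|\le\delta$, $N/\rho\le\delta$, and $\hat\lambda_i=\lambda_i=0$ for all $i\notin J$.

**Lemma 2.2** *There are $\delta,C>0$, independent of $\rho$, $c$ and $\bar\lambda\in\mathcal B$, such that every $\delta$-local iteration has the following properties.*

(a) *$\|\lambda\|\le C$, $\lambda_J=\bar\lambda_J+cr$ and $R=|r|\le1$. The projection onto $\mathcal B$ does not change $\lambda_I$.*

(b) *$\|z-z^*\|\le C(|r_0+\tau|+|r_I|+1/\rho)$ and*
$$
\big|\lambda_J-\lambda_J^*-\omega\mathbf e+(r_0+\tau)d\big|\le C\big(N/\rho+r_0^2+|r_I|\big). \tag{2.6}
$$

(c) *$r_0\ge-C\tau$, $\omega\le C$, and*
$$
\omega=a\rho^{-m/2}e^{t}\qquad\text{with}\qquad C^{-1}\le a\le C\exp[C\rho|r_I|^2]. \tag{2.7}
$$
*Moreover, $a=A_0^*(\lambda_0^*+\omega)+o(1)$ as $\rho\to\infty$, $c\to\infty$ and $\rho|r_I|^2\to0$.*

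**Proof.** Put $\hat r:=(g_i(\hat z))_{i\in J}$ and $\nu_j:=\hat\lambda_0\pi_j(\hat x,\rho)$ for $j\ge1$. For small $\delta$, the point $\tilde z$ is interior to $\Omega$. Hence the projection in Step 1 is inactive and $\|\nabla G(\hat z)\|\le\eta/\rho$. By (2.3) and (2.5), at $\hat z$ we have

$$
\nabla F+\sum_{j=1}^p\nu_j\nabla h_j+\sum_{i\in I}\hat\lambda_i\nabla g_i=O\big(\omega|\hat r_I|+(1+\hat\lambda_0)/\rho\big). \tag{2.8}
$$

(i) *The multiplier $\hat\lambda_0$ is bounded for small $\delta$.* Otherwise there is a sequence of iterations with $\delta\to0$ and $\hat\lambda_0\to\infty$. By (2.8) and linear independence, $(\nu,\hat\lambda_I)=o(\hat\lambda_0)$. Thus $\pi_0\to1$, and (2.4) gives

$$
\hat r_0=h_0(\hat z)-\tau+O(1/\rho)\le C\|\nabla_yf(\hat z)\|^2 .
$$

The components of $c\nabla_yf(\hat z)$ are $\hat\lambda_i-\bar\lambda_i=o(\hat\lambda_0)$. Therefore $\hat\lambda_0=\bar\lambda_0+c\hat r_0=o(\hat\lambda_0)$, a contradiction.

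(ii) *Estimates at $\hat z$.* By (i) and (2.8), $(\nu,\hat\lambda_I)$ tends uniformly to $(\nu^*,\lambda_I^*)$ as $\hat z\to z^*$ and $\rho\to\infty$. So for small $\delta$, the numbers $\pi_1,\dots,\pi_p$ are bounded away from zero. So are the $\hat\lambda_i$ with an inequality index $i\in J$.

Put $s:=\hat r_0+\tau$. By (2.4), $h_j(\hat z)=s+O(1/\rho)$ for $j\ge1$. In particular, $s$ and $\hat r$ are small. Together with (2.8), this gives

$$
\Phi(\hat z,\nu,\hat\lambda_I)=(0,(s,\dots,s),0)+O(1/\rho+|\hat r_I|).
$$

Hence $(\hat z,\nu,\hat\lambda_I)=(z(s),\nu(s),\lambda_I(s))+O(1/\rho+|\hat r_I|)$. We also have

$$
\hat\lambda_0=\omega+\sum_{j\ge1}\nu_j+O(1/\rho),\qquad \lambda_J(s)=\lambda_J^*-sd+O(s^2),\qquad \tau^2=O(1/\rho).
$$

This proves (a) and (b) under Rule A.

(iii) *The additional step of Rule B.* Let $w:=z-\hat z$, so that $\|w\|\le\eta/\rho$. Up to a constant, $G=F+\sum_i\psi_i(g_i)$, where $\psi_i$ is convex, $\psi_i'$ is $c$-Lipschitz and $\psi_i'(g_i)=\Lambda_i$. Consequently

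$$
\psi_i(g_i(z))-\psi_i(g_i(\hat z))\ge\hat\lambda_i\big(g_i(z)-g_i(\hat z)\big)+\frac{(\lambda_i-\hat\lambda_i)^2}{2c}.
$$

The vector $\hat\lambda$ is bounded, $\hat\lambda_0\ge0$, and $\nabla^2g_0$ is bounded below. Summing over $i$, we get

$$
0\ge G(z)-G(\hat z)\ge\nabla G(\hat z)^Tw-C\|w\|^2+\frac{\|\lambda-\hat\lambda\|^2}{2c}.
$$

Thus $\|\lambda-\hat\lambda\|\le C\sqrt c/\rho\le C\delta$. For small $\delta$, the inequality multipliers in $J$ remain positive, so $c(r-\hat r)=\lambda_J-\hat\lambda_J$. Since the $g_i$ are also uniformly Lipschitz,

$$
|r-\hat r|\le C\rho^{-1}\min\{1,c^{-1/2}\}. \tag{2.9}
$$

These two bounds transfer (a) and (b) from $\hat z$ to $z$.

(iv) *Proof of* (c). By (2.4), the identity in (2.7) holds with

$$
a=\hat\lambda_0A_0(\hat x,\rho)\exp[\rho h_0(\hat z)+\rho(r_0-\hat r_0)].
$$

The bounds on $a$ follow from (2.3) and (2.9). So does its limit, because $c,\rho\to\infty$ forces $r\to0$ and $\hat z\to z^*$ by (a) and (b). Finally, $\omega\le\hat\lambda_0\le C$ and $a\ge C^{-1}$ give $t\le\rho\tau+C$, so $r_0\ge-C\tau$. ■

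We fix such a $\delta$, small enough that the $g_i$ with $i\notin J$ are bounded above by a negative constant on the ball of radius $\delta$ about $z^*$. From now on we say *local* for $\delta$-local. Along a run, put

$$
L_k:=\rho_k\tau_k=\tfrac m2\ln\rho_k,\qquad W_k:=\rho_k\omega_k,\qquad Q_k:=\rho_kr_I^k,
$$

$$
D_k:=(\sigma-1)L_k+t_k-\sigma t_{k-1},\qquad E_k:=N_k+|Q_k|+|Q_{k-1}|.
$$

Note that $L_k$ grows linearly in $k$ and that $\tau_{k-1}\le\sigma\tau_k$.

**Lemma 2.3** *Suppose that $z^k\to z^*$ and $N_k=o(\rho_k)$. Then iteration $k$ is local for all large $k$, and the following hold.*

(a) *If $c_k\to\infty$, then $R_k=O(\tau_k)$.*

(b) *If $R_k=O(\tau_k)$, then $t_k$, $Q_k$ and $D_k$ are $O(L_k)$, and*

$$
c_kt_k=\sigma W_{k-1}-W_k-\kappa D_k+O(E_k), \tag{2.10}
$$
$$
c_kQ_k=D_kd_I+O(E_k), \tag{2.11}
$$
$$
W_k=a_k\rho_k^{1-m/2}e^{t_k},\qquad C^{-1}\le a_k\le C. \tag{2.12}
$$

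**Proof.** For $i\notin J$ and large $k$, we have $\bar\lambda_i^{k+1}\le\max\{0,\bar\lambda_i^k-\varepsilon\}$ with a fixed $\varepsilon>0$. So these multipliers eventually vanish, and the iterations become local.

(a) Let $\Delta_k:=\tau_k+N_k/\rho_k+R_k+R_{k-1}$. Since $c_kr_I^k=\lambda_I^k-\lambda_I^{k-1}$, (2.6) gives

$$
c_k|r_I^k|\le C\Delta_k. \tag{2.13}
$$

We know that $r_0^k\ge-C\tau_k$. Suppose that $r_0^k>\tau_k+C|r_I^k|^2$, with $C$ as in (2.7). Then $\omega_k\le C/\rho_k$, so $\lambda_0^k\le\lambda_0^*+C\Delta_k$. On the other hand, $\omega_{k-1}\ge0$ gives

$$
\bar\lambda_0^k=\min\{\lambda_0^{k-1},\lambda_{\max}\}\ge\lambda_0^*-C\Delta_k .
$$

Hence $c_kr_0^k\le C\Delta_k$ in this case. In all cases, $R_k\le C\tau_k+C\Delta_k/c_k$. As $c_k\to\infty$ and $N_k=o(c_k)$, for large $k$ we obtain

$$
R_k/\tau_k\le C+\tfrac12R_{k-1}/\tau_{k-1},
$$

which proves (a).

(b) The $O(L_k)$ bounds are immediate. Since $\rho_k|r_I^k|^2\to0$, (2.12) follows from (2.7).

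If $\lambda_0^k>\lambda_{\max}$, then $r_0^k>0$. This gives $\omega_k\le C\rho_k^{-m/2}$ and $\lambda_0^k=\lambda_0^*+o(1)$, which is impossible for large $k$. Thus eventually $c_kr^k=\lambda_J^k-\lambda_J^{k-1}$. Substituting (2.6) and multiplying by $\rho_k$ gives (2.10) and (2.11). ■

This proof uses the monotonicity of $\{c_k\}$ but not the test (2.2).

## 3 Boundedness of the penalty parameters

We begin with divergence.

**Theorem 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $\gamma\sigma\le1$. Under either rule, every run with $z^k\to z^*$ satisfies $c_k\to\infty$.*

**Proof.** Suppose that $\{c_k\}$ is bounded. Then (2.2) holds for all large $k$, so $R_k=O(\gamma^k)=O(1/\rho_k)$. Lemma 2.3(b) applies, with $t_k$, $Q_k$ and $N_k$ bounded. By (2.10),

$$
W_k-\sigma W_{k-1}=-\kappa(\sigma-1)L_k+O(1).
$$

If $m\ge2$, the left side is bounded by (2.12), which contradicts $\kappa\ne0$. If $m=1$, then $C^{-1}\sigma^{k/2}\le W_k\le C\sigma^{k/2}$. The displayed equation then gives $W_k/W_{k-1}\to\sigma$, which contradicts the upper bound. ■

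For boundedness, the estimate $R_k=O(\tau_k)$ is not enough, since one unusually small residual can make the next test fail. We need to control the ratio of consecutive residuals. Let

$$
\theta:=\min\{1,m/2\}.
$$

**Proposition 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $z^k\to z^*$ and $c_k\to\infty$. Suppose that $N_k=o(\sqrt{\rho_k})$ if $m=1$, and that $N_k=o(k)$ if $m\ge2$. Then*

$$
c_k\rho_kR_k\to\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac{R_k}{R_{k-1}}\le\sigma^{-\theta}.
$$

*If $m=1$ and $c_k=o(\sqrt{\rho_k})$, then $R_k/R_{k-1}\to1/\sigma$.*

**Proof.** Both parts of Lemma 2.3 apply. We also have $N_k=o(c_k)$ and $a_k=A_0^*(\lambda_0^*+\omega_k)+o(1)$. Put $T_k:=\rho_kR_k=\max\{|t_k|,|Q_k|\}$.

**Case $m=1$.** Let $q:=\sqrt\sigma$ and $M_k:=L_k+N_k=o(\sqrt{\rho_k})$. The recursion becomes

$$
c_kt_k=\sigma W_{k-1}-W_k+O(M_k),\qquad c_kQ_k=O(M_k),\qquad W_k=a_k\sqrt{\rho_k}\,e^{t_k}. \tag{3.1}
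$$

(i) *We have $M_k=o(W_k)$.* Suppose that $W_k=O(M_k)$ along a subsequence. Then $t_k\to-\infty$, and (3.1) gives $c_k|t_k|\le C(L_k+N_k)$. Since $N_k=o(c_k)$, this implies $c_k|t_k|\le CL_k$. Hence $M_k=O(L_k)$ and $t_k=o(L_k)$. But then $W_k=\rho_k^{1/2+o(1)}$, a contradiction.

(ii) *We have $t_k>0$ for large $k$.* Fix $K>0$, and consider large $k$ with $t_k\le1$ and $c_kt_k\le KM_k$. By (3.1) and (i), $\omega_{k-1}\le(1+o(1))\omega_k=O(\rho_k^{-1/2})$. Thus $a_k/a_{k-1}\to1$, and $qe^{t_{k-1}}\le(1+o(1))e^{t_k}$. We have shown that, for large $k$,

$$
t_k\le1\ \text{ and }\ c_kt_k\le KM_k\quad\Longrightarrow\quad t_{k-1}\le t_k-\tfrac12\ln q. \tag{3.2}
$$

If $t_k\le0$ for arbitrarily large $k$, we can iterate (3.2) backwards to a fixed index $k_0$. This gives $t_{k_0}\le-\frac12(k-k_0)\ln q$ for all such $k$, which is absurd.

(iii) *We have $c_kt_k/M_k\to\infty$.* Suppose that $c_kt_k\le KM_k$ along a subsequence. By (ii) and (3.2), $t_k\ge\min\{1,\frac12\ln q\}$ there. Hence $c_k=O(k)$, $M_k=O(k)$ and $t_k=o(k)$.

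For $k/2\le j\le k$, monotonicity of $\{c_j\}$ gives $c_jt_j+M_j=O(k^2)$, while (ii) gives $W_{j-1}\ge C^{-1}\sigma^{k/4}$. By (3.1), $W_j\ge\sigma^{3/4}W_{j-1}$ for all these $j$. Thus $W_k\ge C^{-1}\sigma^{5k/8}$. This contradicts $t_k=o(k)$, which gives $W_k=\sigma^{k/2+o(k)}$.

(iv) *The ratio.* By (iii) and (3.1), $T_k=t_k$ for large $k$, $c_kT_k\to\infty$, and

$$
\sigma W_{k-1}-W_k=(1+o(1))c_kt_k>0.
$$

So $\omega_k$ eventually decreases, $a_k$ has a limit $a>0$, and $t_k\le t_{k-1}+O(1)$. With $b_k:=c_k/(a\sqrt{\rho_k})$, we obtain

$$
(1+o(1))\,b_kt_k=(q+o(1))e^{t_{k-1}}-(1+o(1))e^{t_k}. \tag{3.3}
$$

Since $c_k\ge c_{k-1}$, we also have

$$
b_kt_k\ge\frac{t_k}{q\,t_{k-1}}\;b_{k-1}t_{k-1}. \tag{3.4}
$$

We must show that $\ell:=\limsup t_k/t_{k-1}\le q$. Suppose that $\ell>q$. Take a subsequence with $t_k/t_{k-1}\to\ell$ and $t_{k-1}\to u\in[0,\infty]$. The bound $t_k\le t_{k-1}+O(1)$ excludes $u=\infty$.

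If $u=0$, then (3.3) and (ii) give $\limsup b_kt_k\le q-1\le\liminf b_{k-1}t_{k-1}$. By (3.4), $\ell\le q$.

If $0<u<\infty$, then $\ell$ is finite, $t_k\to\ell u$, and $\liminf t_{k-2}\ge u/\ell$. By (3.3) and (3.4),

$$
qe^u-e^{\ell u}\ge\frac\ell q\big(qe^{u/\ell}-e^u\big).
$$

The number $u$ is the mean of $\ell u$ and $u/\ell$ with weights $1/(1+\ell)$ and $\ell/(1+\ell)$. By convexity of the exponential,

$$
\Big(q+\frac\ell q\Big)e^u\ge e^{\ell u}+\ell e^{u/\ell}\ge(1+\ell)e^u .
$$

This again gives $\ell\le q$. Hence $\limsup R_k/R_{k-1}\le q/\sigma=\sigma^{-1/2}$.

If $c_k=o(\sqrt{\rho_k})$, then $b_kt_k=o(e^{t_k})$. So (3.3) gives $t_k-t_{k-1}\to\ln q$, whence $t_k/t_{k-1}\to1$ and $R_k/R_{k-1}\to1/\sigma$.

**Preliminaries for $m\ge2$.** We must show that $c_kT_k\to\infty$ and $\limsup T_k/T_{k-1}\le1$. By (2.11), $Q_k=O(L_k/c_k)$, and hence $E_k=o(L_k)$.

Suppose first that $\{W_k\}$ is bounded. Then (2.10) gives $t_k=O(L_k/c_k)$, so $D_k=(\sigma-1+o(1))L_k$. It follows that

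$$
c_kT_k=\big((\sigma-1)|d|+o(1)\big)L_k .
$$

Since $d\ne0$ and $c_k\ge c_{k-1}$, both assertions hold. From now on we assume that $\{W_k\}$ is unbounded.

**Case $m\ge3$.** If $t_{k-1}\le\frac14\ln\rho_{k-1}$ for some large $k$, then $W_{k-1}\le C$. By (2.10), $c_kt_k\le CL_k$, so $t_k\le\frac14\ln\rho_k$. By induction $\{W_k\}$ would be bounded.

Hence $t_k>\frac14\ln\rho_k$ for all large $k$. Then $T_k=t_k$ and $c_kt_k/L_k\to\infty$. By (2.10), $W_k\le\sigma W_{k-1}$, so $t_k\le t_{k-1}+O(1)$. Both assertions follow.

**Case $m=2$.** Here $W_k=a_ke^{t_k}$. If $t_k<0$, then (2.10) gives $c_k|t_k|\le CL_k$. If $t_k\ge0$, then $t_k\le\ln W_k+C$. In both cases $t_k=o(L_k+W_k)$, and (2.10) becomes

$$
c_kt_k+(1+o(1))W_k=(\sigma+o(1))W_{k-1}-(\kappa(\sigma-1)+o(1))L_k. \tag{3.5}
$$

If $\kappa<0$, the right side tends to infinity, so $t_k>0$ for large $k$.

If $\kappa>0$, take a small $\varepsilon>0$. For large $k$, the inequality $W_{k-1}\le\varepsilon L_{k-1}$ implies $t_k<0$, and hence $W_k\le C\le\varepsilon L_k$. Since $\{W_k\}$ is unbounded, we must have $W_k>\varepsilon L_k$ for all large $k$. Again $t_k>0$.

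It suffices to prove the two assertions along a further subsequence of any given subsequence. We may therefore assume one of the following.

- $W_{k-1}=o(L_k)$. Then $\kappa<0$. With $K:=|\kappa|(\sigma-1)$, (3.5) gives $c_{k-1}t_{k-1}\ge(K+o(1))L_k$ and $c_kt_k\le(K+o(1))L_k$.
- $W_{k-1}/L_k$ is bounded away from zero. Then $t_{k-1}\to\infty$. Also $W_k\le CW_{k-1}$ by (3.5), so $t_k\le t_{k-1}+O(1)$.

In both situations,

$$
c_{k-1}t_{k-1}\to\infty,\qquad t_k\le(1+o(1))t_{k-1},\qquad N_k/c_k=o(t_{k-1}).
$$

It remains to show that $|Q_k|\le(1+o(1))T_{k-1}$. By (2.11),

$$
|Q_k|\le C|d_I|L_k/c_k+o(T_{k-1}).
$$

This suffices if $d_I=0$ or if $c_{k-1}t_{k-1}/L_k\to\infty$. Otherwise we may assume that $d_I\ne0$ and $c_{k-1}t_{k-1}=O(L_k)$. Then $t_{k-1}$ and $t_k$ are $o(L_k)$. By (3.5), $W_{k-2}\le C(W_{k-1}+L_k)$, so $t_{k-2}=o(L_k)$ as well. Now (2.11) yields

$$
c_j|Q_j|=((\sigma-1)|d_I|+o(1))L_k,\qquad j=k-1,\,k.
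$$

Hence $|Q_k|\le(1+o(1))|Q_{k-1}|$. ■

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold, and let $z^k\to z^*$. If $\gamma\sigma^{\theta}>1$, then $\{c_k\}$ is bounded in each of the following cases:*

(a) *Rule A is used;*

(b) *Rule B is used, $m=1$ and $\sigma'\le\sigma$;*

(c) *Rule B is used and $c_k=o(k^2)$.*

*If $m=1$ and $\sigma'\le\sqrt\sigma$, then $\gamma\sigma>1$ suffices, under either rule.*

**Proof.** Suppose that $c_k\to\infty$. In cases (a) and (c), Proposition 3.1 applies directly. It shows that (2.2) holds for all large $k$, a contradiction.

Now let $m=1$, $\sigma'\le\sigma$ and $\gamma\sigma>1$. Then $N_k=O(\sqrt{\rho_k})$, so $R_k=O(\tau_k)=o(\gamma^k)$ by Lemma 2.3(a). Consequently (2.2) holds infinitely often, and $c_k=o((\sigma')^k)$.

In case (b), this gives $N_k=o(\sqrt{\rho_k})$. If $\sigma'\le\sqrt\sigma$, it gives $c_k=o(\sqrt{\rho_k})$. The corresponding part of Proposition 3.1 again shows that (2.2) holds for all large $k$. ■

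**Corollary 3.1** *Let Assumptions 2.1 and 2.2 hold, and consider a run under Rule A with $z^k\to z^*$. If $m\ge2$, then $\{c_k\}$ is bounded if and only if $\gamma\sigma>1$. For any $m$, if $\gamma\sigma<1$, then $c_k$ grows exponentially:*

$$
\liminf_{k\to\infty}\frac{\ln c_k}{k}\ge\frac{\ln\sigma'\,\ln(1/(\gamma\sigma))}{\ln(\sigma'/\gamma)}.
$$

**Proof.** The first assertion combines Theorems 3.1 and 3.2. For the second, write $c_k=c_0(\sigma')^{n_k}$. By Theorem 3.1 and Proposition 3.1, $R_k$ eventually decreases, so $R_k\le C\gamma^{k-n_k}$. Also $c_k\rho_kR_k\ge1$ for large $k$. Hence $1\le C(\gamma\sigma)^k(\sigma'/\gamma)^{n_k}$, and we take logarithms. ■

Tests against a vanishing feasibility tolerance are classical; see [6]. Lemma 2.3 tells us how slowly such a tolerance should vanish to remove the thresholds.

**Corollary 3.2** *Let Assumption 2.1 hold. Replace* (2.2) *by $R_k\le\max\{\gamma R_{k-1},\epsilon_k\}$, where $\epsilon_k\to0$ and $\epsilon_k\rho_k/\ln\rho_k\to\infty$. Use Rule A, or Rule B with $\sigma'\le\sigma$. Then, for all $m$, $\gamma$ and $\sigma$, every run with $z^k\to z^*$ has bounded penalty parameters.*

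**Proof.** If $c_k\to\infty$, then Lemma 2.3(a) gives $R_k\le\epsilon_k$ for all large $k$, a contradiction. ■

With this modified test, boundedness of $\{c_k\}$ still implies $R_k\to0$. This is the property of the test used in the convergence proof of [15].

## 4 Dependence on the initial data

We now show that convergent runs exist, and that both behaviours occur between the two thresholds when $m=1$. The results of this section hold under either rule and do not need Assumption 2.2.

**Assumption 4.1** *The function $F$ has bounded level sets on $\Omega$, and $z^*$ is the unique global solution of* (CP).

Call a run *monotone* if $G_k(\hat z^k)\le G_k(z^{k-1})$ for all $k$. Under Assumption 4.1, each $G_k$ is continuously differentiable with compact level sets on $\Omega$. The projected gradient loop therefore reaches (2.1) after finitely many steps [15, Lemma 2.3], and it generates a monotone run.

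**Lemma 4.1** *Let Assumptions 2.1 and 4.1 hold. There is $\varepsilon_0>0$, independent of the initial data, with the following property. Suppose that a monotone run satisfies*

$$
c_0\ge1/\varepsilon_0,\qquad G_0(z^{-1})\le F(z^*)+\varepsilon_0, \tag{4.1}
$$

*and $c_j\le\rho_j$ for all $j\le k$. Then iterations $0,\dots,k$ are local. If $c_j\le\rho_j$ for every $j$, then $z^j\to z^*$.*

**Proof.** By compactness and uniqueness, there is $\varepsilon_1>0$ with this property: if $z\in\Omega$ satisfies $F(z)\le F(z^*)+2\varepsilon_1$ and violates the constraints of (CP) by at most $\varepsilon_1$, then $\|z-z^*\|\le\delta$.

Suppose that $z\in\Omega$ and $G(z)\le F(z^*)+\varepsilon_1$, where $\rho\ge c\ge1/\varepsilon_0$. Then $F(z)\le F(z^*)+\varepsilon_1+C/c$ and $\|\Lambda(z)\|^2\le Cc$. So the smoothed constraints are violated by $O(c^{-1/2})$. Moreover, $\gamma_\rho\to V$ uniformly on compact sets [12]. For small $\varepsilon_0$ we conclude that $\|z-z^*\|\le\delta$, that $\Lambda_i(z)=0$ for $i\notin J$, and that $N/\rho\le\delta$. By monotonicity, iteration $j$ is therefore local whenever $G_j(z^{j-1})\le F(z^*)+\varepsilon_1$.

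This inequality holds for $j=0$ if $\varepsilon_0\le\varepsilon_1$. Suppose that iteration $j-1$ is local. By Lemma 2.2,

$$
u:=\|z^{j-1}-z^*\|\le C(\tau_{j-1}+1/c_{j-1}).
$$

For large $\rho$, Lemma 2.1 gives $g_0(z^*)=-\tau+O(1/\rho)<0$. Hence $\|\Lambda^j(z^{j-1})\|\le C(1+c_ju)$, and

$$
G_j(z^{j-1})\le F(z^*)+C(u+1/c_j+c_ju^2).
$$

Since $c_ju^2\le C(\rho_j\tau_{j-1}^2+\sigma'/c_{j-1})$, the last term is at most $\varepsilon_1$ for small $\varepsilon_0$. This completes the induction.

Finally, suppose that all iterations are local. If $c_j\to\infty$, then $R_j\le C/c_j\to0$. Otherwise $R_j\to0$ by (2.2). In both cases $z^j\to z^*$ by Lemma 2.2(b). ■

For large $\rho_0$ we have $G_0(z^*)\le F(z^*)$, so the second condition in (4.1) holds for all $z^{-1}$ near $z^*$. The condition $c_j\le\rho_j$ holds for every $j$ if $c_0\le\rho_0$ and $\sigma'\le\sigma$.

**Theorem 4.1** *Let Assumptions 2.1 and 4.1 hold, let $\gamma\sigma>1$, and fix $\bar\lambda^0\in\mathcal B$ with $\bar\lambda_0^0>\lambda_0^*$. Let $c_0$ be sufficiently large, and let $\rho_0$ be sufficiently large in terms of $c_0$. Then every monotone run satisfying* (4.1) *has $c_k=c_0$ for all $k$, and $\|z^k-z^*\|=O(1/\rho_k)$.*

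**Proof.** Put $\beta:=\bar\lambda_0^0-\lambda_0^*$ and fix a small $\varepsilon>0$. We have $c_1=c_0$. Suppose that $c_j=c_0$ for $j\le k$, where $k\ge1$. By Lemma 4.1, iterations $0,\dots,k$ are local. Since $r_0^j\ge-C\tau_j$, for large $\rho_0$ we have

$$
\lambda_0^j\ge\bar\lambda_0^0-Cc_0\sum_{i\ge0}\tau_i\ge\lambda_0^*+\beta/2,\qquad j\le k.
$$

As $R_j\le C/c_0$, (2.6) gives $\omega_j\ge\beta/4$. Then (2.7) and (2.13) yield

$$
|r_0^j+\tau_j|\le C/\rho_j+C|r_I^j|^2\le\varepsilon(\tau_j+R_j),\qquad|r_I^k|\le\varepsilon(\tau_k+R_k+R_{k-1}). \tag{4.2}
$$

Therefore

$$
(1+\varepsilon)R_{k-1}\ge(1-\varepsilon)\tau_{k-1},\qquad(1-\varepsilon)R_k\le(1+\varepsilon)\tau_k+\varepsilon R_{k-1}. \tag{4.3}
$$

For large $\rho_0$ we also have $\tau_k\le(1+\varepsilon)\tau_{k-1}/\sigma$. It follows that $R_k\le(\sigma^{-1}+O(\varepsilon))R_{k-1}\le\gamma R_{k-1}$, so $c_{k+1}=c_0$.

By (4.3), $R_k=O(\tau_k)$. By (4.2), $r_0^k+\tau_k=O(1/\rho_k)$. Now (2.6) gives

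$$
c_0|r_I^k|\le C(|r_I^k|+|r_I^{k-1}|)+O(1/\rho_k),
$$

with $C$ independent of $c_0$. For large $c_0$ this implies $r_I^k=O(1/\rho_k)$. The rate follows from Lemma 2.2(b). ■

In these runs the error is of smaller order than the smoothing bias $\tau_k$. The next theorem shows that, for $m=1$, a large initial penalty parameter can sustain its own growth.

**Theorem 4.2** *Let Assumptions 2.1 and 4.1 hold. Let $m=1$, $\sigma'=\sigma$ and $\gamma\sqrt\sigma<1$. There is $K>1$ such that every monotone run satisfying* (4.1) *and*

$$
\bar\lambda_0^0\le\lambda_0^*,\qquad K\sqrt{\rho_0}\le c_0\le\rho_0/K
$$

*converges to $z^*$ and has $c_k\ge c_0\sigma^{(k-3)/2}$ for all $k$.*

**Proof.** We have $c_k\le\rho_k/K$ for all $k$. By Lemma 4.1, all iterations are local and $z^k\to z^*$. In this proof, $o(\cdot)$ refers to $K\to\infty$, uniformly in the index and the run. Note that $\rho_0\ge K^4$.

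The lower bound on $c_k$ is trivial for $k\le3$. Suppose that it holds for all $j\le k$, where $k\ge3$. For these $j$ we have $\sqrt{\rho_j}/c_j=o(1)$. Thus $R_j$, $\tau_j$ and $N_j/\rho_j$ are all $o(\rho_j^{-1/2})$. By Lemma 2.2,

$$
\lambda_J^j=\lambda_J^*+\omega_j\mathbf e+o(\rho_j^{-1/2}),\qquad\omega_j=a_j\rho_j^{-1/2}e^{t_j},\qquad a_j\le C. \tag{4.4}
$$

We claim that $t_j\le1$ for $j\le k$. If $j=0$ or $t_{j-1}\le1$, then $\bar\lambda_0^j\le\lambda_0^*+C\rho_j^{-1/2}$. Since $\omega_j\ge0$, we obtain

$$
t_j=\rho_j(\bar\lambda_0^j-\lambda_0^j)/c_j\le C\sqrt{\rho_j}/c_j=o(1).
$$

The claim follows by induction.

Consequently $\lambda_0^j=\lambda_0^*+O(\rho_j^{-1/2})$, and the projection onto $\mathcal B$ is inactive. The same formula for $t_j$ now gives $|t_j|=o(1)$ for $1\le j\le k$. By Lemma 2.2(c), $\omega_j=(A_0^*\lambda_0^*+o(1))\rho_j^{-1/2}$ for these $j$. Hence (4.4) yields

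$$
c_jR_j=|\lambda_J^j-\lambda_J^{j-1}|=\big(A_0^*\lambda_0^*(\sqrt\sigma-1)+o(1)\big)\rho_j^{-1/2},\qquad2\le j\le k.
$$

If $c_k=c_{k-1}$, then $R_k/R_{k-1}=\sigma^{-1/2}+o(1)>\gamma$, so the test (2.2) fails. Otherwise $c_k=\sigma c_{k-1}$. In either case $c_{k+1}\ge\sigma c_{k-1}\ge c_0\sigma^{(k-2)/2}$. ■

## 5 Examples

**Example 5.1 (Mirrlees' problem [14])** Let $X=\mathbb R$, $Y=[-2,2]$ and

$$
F=(x-2)^2+(y-1)^2,\qquad f=-x\exp[-(y+1)^2]-\exp[-(y-1)^2].
$$

The unique global solution is $z^*=(1,y^*)$, where $y^*\approx0.9575$ is the positive root of $y=\tanh2y$; see [14] and [15, Example 4.1]. Thus Assumption 4.1 holds. From

$$
\nabla_yf(1,y)=4\exp[-1-y^2]\cosh(2y)\,(y-\tanh2y)
$$

we see that $S(1)=\{y^*,-y^*\}$ and that both minimizers are nondegenerate. At $z^*$,

$$
\nabla h_1=\big(e^{-(1-y^*)^2}-e^{-(1+y^*)^2},\,0\big)\approx(0.977,0),\qquad\nabla g_1\approx(0.085,1.700),\qquad\nabla F\approx(-2,-0.085).
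$$

The first two vectors form a basis of $\mathbb R^2$, and the multipliers are $\lambda_0^*\approx2.04$ and $\lambda_1^*\approx0.05$. So Assumption 2.1 holds whenever $\lambda_{\max}\ge3$. In particular, (CP) is partially calm at $z^*$.

Apply the algorithm of [15] with $\epsilon=0$, $\gamma=1/2$ and $\sigma'=\sigma$. Runs converging to $z^*$ exist for every $\sigma>1$, by Lemma 4.1.

- If $\sigma\le2$, all of them have $c_k\to\infty$ (Theorem 3.1).
- If $2<\sigma<4$, some have constant $c_k$ and others have exponentially growing $c_k$ (Theorems 4.1 and 4.2).
- If $\sigma>4$, all of them have bounded $c_k$ (Theorem 3.2).

The values $\gamma=1/2$ and $\sigma=\sigma'=10$ used in [15] lie in the last range.

For an example with $m\ge2$, take $Y=[-2,2]^m$, rename $y$ as $y_1$, and add $\frac12\sum_{i\ge2}y_i^2$ to $f$. Add also $\frac\beta2(x-1)^2$ to $F$, where $\beta\ge0$. Assumptions 2.1 and 4.1 persist. The last term increases $\kappa$ by $\beta x'(0)^2$, and $x'(0)\ne0$. So Assumption 2.2 holds for all but at most one $\beta$.

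**Example 5.2** Theorem 3.2(a) can fail without a tie. Let $X=Y=[-1,1]$, $F=x^2/2$ and $f=y^2/2$. Take $\bar\lambda^0=0$, $c_0\ge1$ and $\rho_0$ large. Define $z^k=(0,y^k)$ as follows. For even $k$, put $y^k=0$. For odd $k$, choose $y^k$ so that $\lambda_1^k=1/\rho_{k+1}$.

Then $y^k=O(1/\rho_k)$, so $g_0(z^k)<0$ and $\lambda_0^k=0$. Also $\|\nabla G_k(z^k)\|=|\lambda_1^k|\le1/\rho_k$. This is therefore a run under Rule A, and it converges to the solution. Its residual $R_k=|y^k|$ vanishes for even $k$ and is positive for odd $k$. Hence $c_k\to\infty$ for every choice of $\gamma$ and $\sigma$. At a tie, Proposition 3.1 rules out this behaviour, because the motion caused by the smoothing dominates the subproblem errors.

We have not determined whether Theorem 3.2 holds for the inner loop of [15] without the restrictions in (b) and (c). For $m=1$ and $\sigma'>\sqrt\sigma$, we have also not determined whether every convergent run has bounded penalty parameters when $\gamma=\sigma^{-1/2}$, or when $\sigma^{-1}<\gamma<\sigma^{-1/2}$ and $\sigma'\ne\sigma$.
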